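# The Memory of Weak Subgame-Perfect Equilibria in Prefix-Independent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every prefix-independent game on a finite graph has a weak subgame-perfect equilibrium (weak SPE) in pure strategies. Brice recently gave a short proof of this fact for mean-payoff games, using the weak negotiation function. We determine, up to a constant factor, how much memory this existence theorem requires in the worst case.

For every even $k\geq 2$ and every $q\geq 1$, we construct a mean-payoff game with $k$ players, $4(kq+1)$ vertices and payoffs in $\{0,\dots,2q+4\}$, in which every weak SPE requires $(k-1)q$ memory states from every player. Thus, two players can already need memory linear in the size of the graph.

We then show that these examples are essentially the worst. A finite prefix-independent game with $k$ players and at most $d$ payoff values per player always has a weak SPE with $kd$ memory states, when the memory is updated on edges. The previous lower and upper bounds were $k-1$ and $d^k$. The proof combines Brice's best successors with Kakutani's fixed point theorem.

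## 1. Introduction

**Weak SPEs.** A strategy profile is a subgame-perfect equilibrium (SPE) if no player gains by deviating after any history. It is a weak SPE if no player gains by deviating finitely many times [5]. Mean-payoff games may have no SPE [10], but all finite prefix-independent games have a weak SPE [6].

**Best successors.** Brice [3] characterises the outcomes of weak SPEs in mean-payoff games through the *weak negotiation function*, and derives a short existence proof. Its witness is very simple: one *best successor* per vertex. One may therefore hope that the equilibrium itself can be chosen simple, at least when there are few players.

**Memory.** An equilibrium must also prescribe punishments, and these take memory. Consider games with $k$ players, at most $d$ payoff values per player, and $N$ vertices. The construction of Bruyère, Le Roux, Pauly and Raskin [6] uses at most $\min\{N,d^k\}$ memory states, and they give games that need $k-1$. This leaves an exponential gap in $k$. It also leaves open whether constant memory suffices for a fixed number of players.

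**Contributions and structure.** Section 2 fixes the definitions. All games are finite, turn-based and deterministic, strategies are pure, and memory is updated on edges unless stated otherwise. Section 3 recalls the weak negotiation function and the earlier work.

In Section 4, we construct mean-payoff games in which every weak SPE needs $\Omega(kd)$ memory states (Theorem 4.5). With two players, they need $(N-4)/8$ states.

In Section 5, we prove that $kd$ states suffice in every prefix-independent game, whatever its graph (Theorem 5.5). It is enough to remember one player and one payoff for that player. The ratio between our two bounds tends to $2$ as $k$ and $d$ both grow.

In Section 6, we deduce that the worst-case memory is $\Theta(\min\{N,kd\})$ for $k\geq2$, $d\geq7$ and $N\geq12$. We also obtain tight bounds for weak $\varepsilon$-SPEs with payoffs in $[0,1]$, and for SPEs in games with nonnegative terminal payoffs.

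## 2. Background

### 2.1. Games and strategies

A *game* consists of:

- a finite set $\Pi$ of players;
- a finite graph $(V,E)$ without dead ends, with an initial vertex $v_0$;
- an owner $i(v)\in\Pi$ for each vertex $v$;
- a payoff function $\mu$, from infinite paths to $\mathbb R^\Pi$.

Infinite paths are called *plays*, and finite paths from $v_0$ are called *histories*. A *strategy* for player $i$ chooses a successor after each history that ends in a vertex of $i$. Given a profile $\bar\sigma$ and a history $hv$, we write $\langle\bar\sigma_{\|hv}\rangle$ for the play from $v$ that $\bar\sigma$ generates after $hv$. We call it the *continuation* after $hv$.

The game is *prefix-independent* if deleting a finite prefix of a play never changes its payoff. An example is given by *mean-payoff games*: edges carry vectors of rational rewards, and each player receives the limit inferior of their average rewards.

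A *leaf* is a vertex whose only outgoing edge is a loop. A *nonnegative terminal game* is a mean-payoff game in which the loops of the leaves have nonnegative rewards, and all other rewards are zero.

### 2.2. Equilibria

**Definition 2.1 (SPE and variants).** A profile is an *SPE* if, after every history, no player can increase their payoff by changing strategy. It is a *weak SPE* if this holds for the changes that affect finitely many histories. It is a *weak $\varepsilon$-SPE* if such finite changes gain at most $\varepsilon$.

We use the one-shot deviation property, in the following form.

**Proposition 2.2 ([5], see also [6, Proposition 1]).** *In a prefix-independent game, a profile $\bar\sigma$ is a weak SPE if and only if, for every history $hv$ and every edge $vw$,*
$$\mu_{i(v)}\langle\bar\sigma_{\|hvw}\rangle\leq\mu_{i(v)}\langle\bar\sigma_{\|hv}\rangle .$$

**Remark 2.3.** In a nonnegative terminal game, weak SPEs and SPEs coincide. Indeed, a profitable deviation must reach a leaf, and its outcome is then also the outcome of a finite deviation.

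### 2.3. Memory

**Definition 2.4 (Memory).** A *machine* for player $i$ has a finite set $Q$ of states, an initial state, and an update function $Q\times E\to Q$ applied at each move. At each vertex of $i$, it chooses a successor as a function of the vertex and the current state. A profile *has memory at most $P$* if each of its strategies is implemented by a machine with at most $P$ states.

Some authors [6, 9] use *vertex-update* machines, whose update depends only on the current state and the source of the edge. These are a special case, so our lower bound applies to them. For these machines we prove the square of our upper bound (Remark 5.6).

## 3. Weak negotiation and memory

### 3.1. The weak negotiation function

A *requirement* is a map $\lambda:V\to\mathbb R\cup\{\pm\infty\}$. In a prefix-independent game, a play is *$\lambda$-consistent* if it pays at least $\lambda(v)$ to $i(v)$, for each vertex $v$ that it visits. The weak negotiation function of [3] is
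$$\mathsf{wnego}(\lambda)(v)=\max_{vw\in E}\ \inf\{\mu_{i(v)}(\pi)\mid \pi\text{ is a $\lambda$-consistent play from }w\}.$$
In mean-payoff games, the weak SPE outcomes are the plays consistent with its least fixed point $\lambda^\star$ [3].

The harshest punishments that $\lambda^\star$ allows can require exponentially many memory states, as the following elementary example shows.

**Example 3.1.** Take players $0,1,\dots,2c$. Player $0$ owns $v_0$ and a vertex $u$. For each set $I\subseteq\{1,\dots,2c\}$ of size $c$, add a path from $v_0$ to $u$ with one intermediate vertex for each member of $I$. Add also an edge from $u$ to a leaf $z_I$, which pays $1$ to the members of $I$ and $0$ to the others. Finally, give each intermediate vertex an edge to a leaf that pays $1$ to everyone.

Following the paths, and moving to $z_I$ after the path of $I$, is a weak SPE that pays $0$ to player $0$. Conversely, consider any weak SPE that pays $0$ to player $0$. After each first move, the continuation must reach $u$, since otherwise player $0$ would deviate. After the path of $I$, it must pay $1$ to all members of $I$, hence end in $z_I$. Player $0$ therefore needs $\binom{2c}{c}$ states.

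To obtain small memory, we will thus have to give up some punishments while preserving existence.

### 3.2. History of the question

**Existence.** Weak SPEs were introduced in [5]. Their existence for payoffs of finite range is implicit in [7], and their existence in finite prefix-independent games is proved in [6]. The approach of [3] adapts the negotiation function of [4].

**Lower bounds.** Boros, Elbassioni, Gurvich and Makino [2] give a two-player terminal game with no memoryless SPE. The closest work to ours is [6, Example 3 and Corollary 4], where a cycle with $k$ exits and one player per exit requires $k-1$ states. Our games have the same shape, and Lemma 4.2 abstracts that example. The new point is that each player can force a number of states proportional to $d$.

**Upper bounds.** In [6, Theorem 1 and Corollary 4], each bottom strongly connected component is replaced by a leaf, and one state is used for each payoff vector of a leaf. We borrow that reduction. Remembering the last deviator is a classical device [1, 11], and our memory refines it. For Nash equilibria in reachability, safety and shortest-path games, Main [9] obtains bounds that are independent of the graph.

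## 4. A lower bound

### 4.1. Rings

A *configuration* is a finite set of vectors indexed by $\Pi$, with positive integer coordinates.

**Definition 4.1 (Gate).** A *gate* is a pair $(i,e)$, where $i$ is a player and $e$ is a vector of positive integers. It *transforms* a configuration $S$ into $S'$ if there is $a\in S$ such that
$$a_i<e_i,\qquad e_i<z_i\ \text{ for all }z\in S\setminus\{a\},\qquad S'=(S\setminus\{a\})\cup\{e\}.$$
It then induces the bijection $S\to S'$ that sends $a$ to $e$ and fixes the other vectors.

A *ring* is a sequence of gates $(i_1,e^1),\dots,(i_L,e^L)$, together with configurations $S_0,\dots,S_L$, such that the $s$-th gate transforms $S_{s-1}$ into $S_s$, and $S_L=S_0$. Let $g_s$ be the bijection induced by the $s$-th gate, and let $a^s$ be the vector that it removes. The *permutation* of the ring is $f=g_L\circ\dots\circ g_1$.

The *game of the ring* has vertices $u_1,\dots,u_L$ and leaves $z_1,\dots,z_L$. The initial vertex is $u_L$, also written $u_0$. The vertex $u_s$ belongs to $i_s$, and has edges to $u_{s-1}$ and to $z_s$. The loop on $z_s$ has reward $e^s$, and all other rewards are zero. Plays thus meet the gates in decreasing order, and backward induction meets them in increasing order.

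**Lemma 4.2.** *Suppose that $f$ consists of a single cycle, of length $P=|S_0|$. In every weak SPE of the game of the ring, the strategy of each player $i_s$ needs at least $P$ states.*

*Proof.* Fix a weak SPE. For $1\leq s\leq L$ and $n\geq0$, there is a unique history that ends with the $(n+1)$-th visit to $u_s$. Let $y^{s,n}$ be the payoff vector of its continuation, and set $y^{0,n}=y^{L,n+1}$.

By Proposition 2.2, the vector $y^{s,n}$ is one of $e^s$ and $y^{s-1,n}$, and its coordinate $i_s$ is the larger of their two coordinates $i_s$. That coordinate is positive, so every continuation reaches a leaf.

We show that $y^{s,n}\in S_s$, by induction on the number of steps before that leaf is reached. If the continuation exits at once, then $y^{s,n}=e^s\in S_s$. Otherwise, we have $y^{s,n}=y^{s-1,n}$, which is in $S_{s-1}$ by induction. Its coordinate $i_s$ is at least $e^s_{i_s}$, so it differs from $a^s$, and it belongs to $S_s$.

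No vector of $S_{s-1}$ ties with $e^s$ on coordinate $i_s$. Hence the player exits at the $(n+1)$-th visit to $u_s$ if and only if $y^{s-1,n}=a^s$, and we always have $y^{s,n}=g_s(y^{s-1,n})$. It follows that $y^{0,n}=f^{-n}(y^{0,0})$. Since $f$ is a single cycle and $g_{s-1}\circ\dots\circ g_1$ is a bijection, the exit at $u_s$ is taken exactly when $n$ lies in one residue class modulo $P$.

Between two consecutive visits to $u_s$, a machine always reads the same edges. If it has fewer than $P$ states, its decisions at $u_s$ are therefore eventually periodic, with a period smaller than $P$. This contradicts the previous paragraph. ∎

### 4.2. Moves

A configuration is *even* if all coordinates of its vectors are even. A vector $x\in S$ is *exposed to* player $i$ if $x_i<z_i$ for every other $z\in S$.

**Lemma 4.3.** *Let $S$ and $S'=(S\setminus\{x\})\cup\{x'\}$ be even configurations of the same size. Suppose that $x$ is exposed to $i$ in $S$, and that $x'$ is exposed to some $j\neq i$ in $S'$. Then two consecutive gates, owned by $i$ and $j$, transform $S$ into $S'$, sending $x$ to $x'$ and fixing the other vectors.*

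*Proof.* Let $y$ agree with $x$, except that $y_i=x_i+1$ and $y_j=1$. By evenness, we have $x_i<y_i<z_i$ for all $z\in S\setminus\{x\}$, so the gate $(i,y)$ replaces $x$ by $y$. For the same vectors $z$, we have $y_j<x'_j<z_j$, so the gate $(j,x')$ replaces $y$ by $x'$. ∎

We call this pair of gates an *$(i,j)$-move* from $x$ to $x'$.

### 4.3. Stacks

Let $k\geq2$ be even, let $q\geq1$, and let $\Pi=\{1,\dots,k\}$. For $i\in\Pi$ and $1\leq t\leq q$, let $[i,t]$ be the vector whose coordinate $i$ is $2t$, and whose other coordinates are $2q+4$. We need one extra vector, written $[k,q+1]$. Its coordinates $1$ and $k$ are both $2q+2$, and its other coordinates are $2q+4$.

In a configuration made of such vectors, *stack $i$* is the set of vectors $[i,t]$ that are present. Its *top* is the one with the smallest $t$. Two facts follow directly from the coordinates.

- The top of stack $i$ is exposed to player $i$.
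- When stack $1$ is empty, the vector $[k,q+1]$, if present, is exposed to player $1$.

The second fact lets us take a vector from the bottom of a stack, which is what will create a long cycle.

Start from $S_0=\{[i,t]\mid 1\leq i\leq k-1,\ 1\leq t\leq q\}$, and perform four phases.

1. For $t=1,\dots,q$, make a $(k-1,k)$-move from $[k-1,t]$ to $[k,q+2-t]$.
2. For $i$ from $k-2$ down to $1$, and for $t=1,\dots,q$, make an $(i,i+1)$-move from $[i,t]$ to $[i+1,q+1-t]$. This phase is empty if $k=2$.
3. Make a $(1,k)$-move from $[k,q+1]$ to $[k,1]$.
4. For $t=1,\dots,q$, make a $(k,1)$-move from $[k,t]$ to $[1,q+1-t]$.

**Lemma 4.4.** *These moves form a ring with $2(kq+1)$ gates, whose permutation is a single cycle of length $(k-1)q$.*

*Proof.* Phases 1, 2 and 4 transfer whole stacks onto empty stacks. Each of their moves removes the top of one stack and creates the top of another, so Lemma 4.3 applies. At the start of phase 3, stack $1$ is empty and stack $k$ consists of $[k,2],\dots,[k,q+1]$. Lemma 4.3 therefore applies to that move too. After phase 4, the configuration is $S_0$ again. There are $kq+1$ moves in total.

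The permutation is given by
$$f[i,t]=[i+1,q+1-t]\quad(i\leq k-2),$$
$$f[k-1,t]=[1,t-1]\quad(t\geq2),\qquad f[k-1,1]=[1,q].$$
It permutes the stacks $1,\dots,k-1$ cyclically. Since $k-2$ is even, the reversals $t\mapsto q+1-t$ cancel, and $f^{k-1}$ acts on stack $1$ as $t\mapsto t-1$ modulo $q$. Hence $f$ is a single cycle. ∎

For instance, with $k=q=2$, the ring below exchanges $(2,8)$ and $(4,8)$.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $i_s$ | 1 | 2 | 1 | 2 | 1 | 2 | 2 | 1 | 2 | 1 |
| $e^s$ | (3,1) | (6,6) | (5,1) | (8,4) | (7,1) | (8,2) | (1,3) | (4,8) | (1,5) | (2,8) |

### 4.4. Conclusion

**Theorem 4.5.** *For every even $k\geq2$ and every $q\geq1$, there is a nonnegative terminal game with $k$ players, $4(kq+1)$ vertices and payoffs in $\{0,\dots,2q+4\}$, such that in every weak SPE, the strategy of every player needs at least $(k-1)q$ memory states.*

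*Proof.* Take the game of the ring of Lemma 4.4. It has two vertices per gate, every player owns a gate, and all rewards are integers between $0$ and $2q+4$. Apply Lemma 4.2. ∎

## 5. A matching upper bound

Throughout this section, we fix a prefix-independent game with $k$ players.

### 5.1. Modes

A vertex is *bottom* if it lies in a bottom strongly connected component, and *inner* otherwise. In each bottom component $C$, choose a simple cycle $c$. Choose also a successor $\nu(v)$ for each $v\in C$, so that following $\nu$ eventually loops on $c$. Set $p(v)=\mu(c^\omega)$ for every $v\in C$. By prefix-independence, every play that eventually follows $\nu$ in $C$ has that payoff.

Let $D_i=\{p_i(v)\mid v\text{ is bottom}\}$, and let $X=\prod_{i\in\Pi}D_i$, ordered coordinatewise. The coordinatewise minimum of a nonempty set $Y\subseteq X$ is written $\bigwedge Y$. It belongs to $X$.

A *mode* is a pair $m=(j,\ell)$ with $j\in\Pi$ and $\ell\in D_j$. We write $M$ for the set of modes, and $X_m=\{x\in X\mid x_j=\ell\}$. The modes will be our memory states: in mode $(j,\ell)$, the continuation pays exactly $\ell$ to player $j$.

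Each vertex can keep only one continuation per mode. We first relax that choice: a *lottery* $\theta$ assigns a probability distribution $\theta_{v,m}$ on $X_m$ to each inner vertex $v$ and each mode $m$. We view $\theta_{v,m}$ as a measure on $X$. Lotteries are only a tool of the proof, and the final strategies are pure.

### 5.2. The negotiation sequence of a lottery

We define a variant of weak negotiation in which vertices *offer* vectors of $X$. Informally, an offer $b$ promises, for each player $j$, a play that pays exactly $b_j$ to $j$ and at least $b_i$ to every player $i$. The vector $b$ need not be the payoff of any play. The promise must be backed by the lottery, with a probability that increases over time.

Set $B=|V||M|$ and $H=(k+1)(B+1)$. Given $\theta$, we define the set $O_v^t\subseteq X$ of offers of $v$ at each real time $t$.

- If $v$ is bottom, then $O_v^t=\{p(v)\}$ for all $t$.
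- If $v$ is inner and $t\leq0$, then $O_v^t=X$.

For $t>0$, we proceed by induction on $\lceil t\rceil$. With $\min\emptyset=+\infty$, the requirement of an inner vertex is
$$\lambda^t(v)=\max_{vw\in E}\ \min\{x_{i(v)}\mid x\in O_w^{t-1}\}.\tag{1}$$
For inner vertices, the sets $A_v^t$ of *accepted* vectors and the sets $O_v^t$ are then the least solution of
$$A_v^t=\Big\{x\in\bigcup_{vw\in E}O_w^t\ \Big|\ x_{i(v)}\geq\lambda^t(v)\Big\},\tag{2}$$
$$O_v^t=\Big\{b\in X\ \Big|\ \theta_{v,(j,b_j)}\big(\{x\in A_v^t\mid x\geq b\}\big)\geq \frac tH\ \text{ for every }j\in\Pi\Big\}.\tag{3}$$

These equations are monotone, so the least solution is reached in finitely many *rounds*. In round $0$, the inner vertices offer nothing. Round $r+1$ applies (2) to the offers of round $r$, and then applies (3). We add $\theta$ as an argument when several lotteries are involved.

**Lemma 5.1.** *Let $\eta\geq0$, and suppose that $|\theta_{v,m}(Y)-\theta'_{v,m}(Y)|\leq\eta$ for all $v$, $m$ and $Y\subseteq X$. If $t'\leq t-H\eta$, then $O_v^t(\theta)\subseteq O_v^{t'}(\theta')$ for every $v$. If moreover $t'>0$, then $\lambda^{t'}(\theta')\leq\lambda^t(\theta)$, and $A_v^t(\theta)\subseteq A_v^{t'}(\theta')$ for every inner $v$.*

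*Proof.* The case $t'\leq0$ is immediate. For $t'>0$, we use induction on $\lceil t'\rceil$. The inclusion for the times $t-1$ and $t'-1$ gives the inequality between the requirements, by (1).

The inclusions then hold round by round. They are preserved by (2), because of that inequality. They are preserved by (3), because $Y\subseteq Y'$ and $\theta_{v,m}(Y)\geq t/H$ imply $\theta'_{v,m}(Y')\geq t/H-\eta\geq t'/H$. ∎

In particular, for a fixed lottery, the sets $A_v^t$ and $O_v^t$ are non-increasing in $t$, and $\lambda^t$ is non-decreasing.

### 5.3. Choosing the lottery

In each mode, a vertex should keep the vectors that it accepts for the longest time. Those times depend on the choices of all vertices, so we look for a fixed point.

**Lemma 5.2.** *There are a lottery $\theta$ and a number $\gamma\in(0,1)$ with the following property. For every inner vertex $v$ and every $t\in\{1-\gamma,2-\gamma,\dots,H-\gamma\}$, if $A_v^t\neq\emptyset$, then $\bigwedge A_v^t$ belongs to $O_v^t$ and is its least element.*

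*Proof.* Define the *lifetime* of $x$ at $v$ by
$$T_v(x,\theta)=\sup\big(\{0\}\cup\{t\in(0,H]\mid x\in A_v^t(\theta)\}\big).$$
For $\theta$, $\theta'$ and $\eta$ as in Lemma 5.1, that lemma gives $|T_v(x,\theta)-T_v(x,\theta')|\leq H\eta$. Lifetimes are therefore continuous in $\theta$.

Let $\Phi(\theta)$ be the set of lotteries $\theta'$ such that each $\theta'_{v,m}$ is supported on the maximisers of $T_v(\cdot,\theta)$ in $X_m$. This set is nonempty and convex, and $\Phi$ has a closed graph because lifetimes are continuous. Kakutani's theorem [8] states that such a correspondence, on a nonempty compact convex subset of a Euclidean space, has a fixed point. Fix $\theta\in\Phi(\theta)$.

There are finitely many lifetimes, so we can choose $\gamma$ such that none of them is among $1-\gamma,\dots,H-\gamma$. For each of these times $t$, monotonicity gives
$$A_v^t=\{x\in X\mid T_v(x,\theta)>t\}.$$

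Suppose that this set is nonempty, let $b=\bigwedge A_v^t$, and let $j$ be a player. Some vector of $X_{(j,b_j)}$ is in $A_v^t$, hence so are all the vectors of maximal lifetime in $X_{(j,b_j)}$. The support of $\theta_{v,(j,b_j)}$ is thus contained in $A_v^t$, whose elements all dominate $b$. The probability in (3) is $1$, and $b\in O_v^t$.

Finally, let $b'\in O_v^t$. Since $t>0$, equation (3) provides, for each $j$, a vector $x\in A_v^t$ with $x_j=b'_j$. Hence $b'\geq b$. ∎

We now fix such $\theta$ and $\gamma$. From here on, an integer superscript $n$ stands for the time $n-\gamma$.

### 5.4. Best successors

We next show that offers never run out. The proof adapts the best-successor argument of [3, Section 6]: a successor is changed only when necessary, and such changes cannot close a cycle.

**Lemma 5.3.** *For every $n\in\{0,\dots,H\}$ and every vertex $v$, the set $O_v^n$ is nonempty and has a least element $\beta^n(v)$.*

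*Proof.* We prove the statement by induction on $n$, together with the existence of a successor $\mathsf{bs}_n(v)$ of each inner vertex $v$ such that:

- (a) following $\mathsf{bs}_n$ always leads to a bottom vertex;
- (b) we have $\beta^n(v)\leq\beta^n(\mathsf{bs}_n(v))$.

For $n=0$, every inner vertex has $\beta^0(v)=\bigwedge X$. It suffices to follow shortest paths to the bottom vertices.

Assume the statement for some $n<H$. By (1), we have $\lambda^{n+1}(v)=\max_{vw\in E}\beta^n_{i(v)}(w)$. Call a successor of $v$ *good* if it attains this maximum. Set $\mathsf{bs}_{n+1}(v)=\mathsf{bs}_n(v)$ if that successor is good, and choose any good successor otherwise.

*Claim. If $w$ is a good successor of $v$, then $\beta^n(v)\leq\beta^n(w)$.*

This is clear for $n=0$. For $n\geq1$, we have $\beta^n_{i(v)}(w)=\lambda^{n+1}(v)\geq\lambda^n(v)$, so $\beta^n(w)\in A_v^n$. By Lemma 5.2, we get $\beta^n(v)=\bigwedge A_v^n\leq\beta^n(w)$, which proves the claim.

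Suppose that $\mathsf{bs}_{n+1}$ has a cycle. By the claim, the map $\beta^n$ is constant on it. For each $v$ on the cycle, property (b) gives
$$\beta^n(\mathsf{bs}_n(v))\geq\beta^n(v)=\beta^n(\mathsf{bs}_{n+1}(v)).$$
Thus $\mathsf{bs}_n(v)$ is good, and has been kept. The cycle is then a cycle of $\mathsf{bs}_n$, which contradicts (a). This proves (a) for $n+1$.

For the rest, we use induction on the number of steps that $\mathsf{bs}_{n+1}$ takes to reach a bottom vertex. A bottom vertex has exactly one offer. Let $v$ be inner, let $w=\mathsf{bs}_{n+1}(v)$, and assume that $\beta^{n+1}(w)$ exists. Since $O_w^{n+1}\subseteq O_w^n$, we have
$$\beta^{n+1}_{i(v)}(w)\geq\beta^n_{i(v)}(w)=\lambda^{n+1}(v).$$
Hence $\beta^{n+1}(w)\in A_v^{n+1}$. By Lemma 5.2, the least element $\beta^{n+1}(v)$ exists, and is at most $\beta^{n+1}(w)$. ∎

### 5.5. From the lottery to pure choices

For $1\leq n\leq H$, the number $\lambda^n(v)$ lies in $D_{i(v)}$ and is non-decreasing in $n$. The requirement therefore changes fewer than $B$ times. We can fix $n\in\{H-B,\dots,H-1\}$ with $\lambda^{n+1}=\lambda^n$, and we drop the superscript $n$. For every edge $vw$ with $v$ inner, we have
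$$\beta_{i(v)}(w)\leq\lambda(v).\tag{4}$$
Moreover, the threshold in (3) is
$$\frac{n-\gamma}{H}>1-\frac{B+1}{H}=1-\frac1{k+1}.\tag{5}$$

A mode $m$ is *alive* at $v$ if $O_v\cap X_m\neq\emptyset$. Its *rank* at $v$ is then the first round in which $v$ offers a vector of $X_m$. The rank is $0$ exactly when $v$ is bottom.

**Lemma 5.4.** *One can choose a successor $\mathsf{next}(v,m)$, for each inner vertex $v$ and each mode $m$ alive at $v$, so that the following holds. From any vertex $v$ at which $m$ is alive, following $\mathsf{next}(\cdot,m)$ keeps $m$ alive and reaches a bottom vertex $u$. The vector $\rho(v,m)=p(u)$ belongs to $X_m$, and if $v$ is inner, then $\rho_{i(v)}(v,m)\geq\lambda(v)$.*

*Proof.* We proceed by induction on the rank, and prove in addition that $\rho(v,m)$ dominates every vector of $O_v\cap X_m$. If $v$ is bottom, then $O_v=\{p(v)\}$, and everything is immediate.

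Let $m=(j,\ell)$ have rank $r\geq1$ at $v$. For each player $i$, let $\alpha_i=\max\{b_i\mid b\in O_v\cap X_m\}$. Draw $x$ according to $\theta_{v,m}$, and consider the following $k+1$ events:

- for each player $i$, the event $x_i\geq\alpha_i$;
- the event that $v$ accepts $x$ in round $r$.

Each of them has probability at least $(n-\gamma)/H$. For the event of player $i$, apply (3) to player $j$ and to an offer of $X_m$ that attains $\alpha_i$. For the last event, apply (3) in round $r$, to player $j$ and to an offer of $X_m$ made in that round.

By (5) and the union bound, some $x\in X_m$ satisfies all these events. By (2), we have $x_{i(v)}\geq\lambda(v)$, and some successor $w$ of $v$ offers $x$ in round $r-1$. Set $\mathsf{next}(v,m)=w$.

The mode $m$ is alive at $w$ with a smaller rank, and $x\in O_w\cap X_m$. By induction, the vector $\rho(v,m)=\rho(w,m)$ belongs to $X_m$ and satisfies
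$$\rho(v,m)\geq x\geq(\alpha_i)_{i\in\Pi}.$$
This gives both required inequalities. ∎

### 5.6. Conclusion

**Theorem 5.5.** *Consider a finite prefix-independent game. Choose one simple cycle in each bottom strongly connected component, and let $D_i$ be the set of payoffs that these cycles give to player $i$. Then the game has a weak SPE with memory at most $\sum_{i\in\Pi}|D_i|$.*

*In particular, with $k$ players and at most $d$ payoff values per player, memory $kd$ suffices.*

*Proof.* All players use the set of states $M$, with the same initial state and the same updates. The initial state is any mode alive at $v_0$. One exists by Lemma 5.3.

At a bottom vertex, the owner follows $\nu$, and the mode does not change. At an inner vertex $v$, in mode $m$, the owner moves to $\mathsf{next}(v,m)$, and the mode is kept along that edge. If another edge $vw$ is taken, the mode becomes
$$\big(i(v),\ \beta_{i(v)}(w)\big).$$
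This mode is alive at $w$, since $\beta(w)\in O_w$. The current mode is thus alive after every history, and the machine can be completed arbitrarily on the other pairs $(v,m)$. After a history that ends in $v$ with mode $m$, the continuation has payoff $\rho(v,m)$.

We check the condition of Proposition 2.2. At a bottom vertex, a one-shot deviation does not change the payoff. At an inner vertex $v$, a one-shot deviation to $w$ gives the owner
$$\beta_{i(v)}(w)\leq\lambda(v)\leq\rho_{i(v)}(v,m),$$
by (4) and Lemma 5.4. The profile is a weak SPE. ∎

**Remark 5.6.** With vertex-update machines, $|M|^2$ states suffice. On leaving $v$ in mode $m$, store $m$ together with the pair $(i,\ell)=(i(v),\rho_{i(v)}(v,m))$. At the next vertex $w$, play in mode $m$ if $m$ is alive at $w$ and $\rho_i(w,m)=\ell$. Otherwise, play in mode $(i,\beta_i(w))$. The initial state is any state that passes this test at $v_0$. Prescribed moves preserve the mode, and a one-shot deviation yields either $\ell$ or $\beta_i(w)\leq\ell$.

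## 6. The worst-case memory

### 6.1. Tight bounds

The *worst-case memory* of an equilibrium notion on a class of games is the least $P$ such that every game of the class has such an equilibrium with memory at most $P$.

**Corollary 6.1.** *Let $k\geq2$, $N\geq12$, $d\geq7$ and $0<\varepsilon\leq1/7$. On games with at most $k$ players and at most $N$ vertices, the worst-case memory is:*

1. *$\Theta(\min\{N,kd\})$ for weak SPEs, in prefix-independent games with at most $d$ payoff values per player;*
2. *$\Theta(\min\{N,kd\})$ for SPEs, in nonnegative terminal games with at most $d$ payoff values per player;*
3. *$\Theta(\min\{N,k/\varepsilon\})$ for weak $\varepsilon$-SPEs, in prefix-independent games with payoffs in $[0,1]$.*

*The constants are absolute, and the lower bounds hold in mean-payoff games.*

*Proof.* **Upper bounds.** By [6, Corollary 4], a finite prefix-independent game has a weak SPE whose memory is at most its number of bottom components, hence at most $N$. Theorem 5.5 gives the bound $kd$, and Remark 2.3 transfers both bounds to item 2.

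For item 3, round every payoff down to a multiple of $\varepsilon$. The new game is prefix-independent, with at most $\lfloor1/\varepsilon\rfloor+1$ values per player. Its weak SPEs are weak $\varepsilon$-SPEs of the original game, so Theorem 5.5 applies.

**Lower bounds.** Set $R=\lfloor(N-4)/4\rfloor\geq2$ and $q_0=\lfloor(d-5)/2\rfloor\geq1$. Let $k'$ be the largest even number not exceeding $\min\{k,R\}$, and let $q=\min\{q_0,\lfloor R/k'\rfloor\}$. The game of Theorem 4.5 for $k'$ and $q$ has at most $N$ vertices and at most $d$ payoff values. It requires memory
$$(k'-1)q\geq \frac{k'q}{2}\geq\frac{\min\{R,kq_0\}}{4}.$$
This proves items 1 and 2.

For item 3, take $d=\lfloor1/\varepsilon\rfloor$, and divide the rewards by $2q+4<1/\varepsilon$. Distinct payoffs then differ by more than $\varepsilon$, so every weak $\varepsilon$-SPE is a weak SPE. ∎

### 6.2. An open problem

The proof of Theorem 5.5 takes a fixed point in a space of exponential dimension, although the equilibrium that it produces has polynomial size. Can a weak SPE with memory $\sum_i|D_i|$ be computed in polynomial time in mean-payoff games?

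## 7. Discussion

The existence theorem for weak SPEs in finite prefix-independent games can be strengthened to memory $kd$, and Theorem 4.5 shows that only a constant factor can still be gained. The best-successor argument is what allows us to discard most punishments without losing existence. By Example 3.1, the bound does not extend to weak SPEs with a prescribed payoff.

Three gaps remain. For large $k$ and $d$, our bounds differ by a factor close to $2$. For vertex-update machines, the worst case over all graphs lies between $\Omega(kd)$ and $(kd)^2$. Finally, our lower bound concerns pure strategies, and we do not know how much memory randomisation can save.
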